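\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\G}{\Gamma}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\vm}{v_{\mathrm{mes}}}
\newcommand{\Ll}{\Lambda_{\mathrm{line}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{\bf Extremal Values of the Myerson Interaction Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much interaction a communication graph can induce among $k$ players. We consider games with non-negative dividends and total worth one, whose Shapley interactions all lie in $[0,1]$. If only singletons and pairs have dividends, the largest network-induced interaction in absolute value is $4^{2k/5+o(k)}=(1.741\ldots+o(1))^k$ on line graphs, and at most $1.84^k+1$ on arbitrary graphs. The messages game already attains the rate $4^{2/5}$, so no growth bound with a smaller base can be added to the axioms of the Myerson interaction index. If coalitions of up to $r\geq2$ players have dividends, the extremal value over all graphs is $2^k\exp(-\Theta(\sqrt k+k/\log(2+r/k)))$ as $k\to\infty$, uniformly in $r$. With no limit on $r$ it is $2^{k-\Theta(\sqrt k)}$.
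\end{abstract}

\section{Introduction}

An interaction index assigns to each group of players a number that measures its synergy or redundancy. To interpret this number, or to compare groups of different sizes, one needs to know its scale. For the Shapley interaction index of \cite{GR99} the scale is clear whenever the Harsanyi dividends are non-negative: every interaction, of any order, lies between zero and the worth of the grand coalition.

When cooperation is limited by a graph, the relevant game is the restricted game of \cite{My77}. Its Shapley interaction index is the \emph{Myerson interaction index} of \cite{GMT26}, who characterise it by five axioms and call its difference from the unrestricted index \emph{network-induced interaction}. They compute this difference for singletons and pairs in two five-player examples, one of which is the messages game. On a tree the restriction only moves each dividend to a larger coalition \citep{Ow86}, so the original scale is preserved. On graphs with cycles the new dividends are alternating sums \citep{Go03}. To our knowledge, the only general estimate available for a coalition of $k$ players is the trivial one, of order $2^k$ times the total worth.

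Our purpose is to find how far that estimate can be improved for games with non-negative dividends. We first consider games whose synergies are pairwise. On line graphs, which describe societies where everybody belongs to at most two groups, we prove that the exact growth rate is $4^{2/5}=1.741\ldots$, and that the messages game attains it. Thus a game with no intrinsic interaction beyond order two can have exponentially large Myerson interactions, and the five axioms are incompatible with any slower growth. On arbitrary graphs we place the rate between $4^{2/5}$ and $1.84$. We then allow synergies among up to $r$ players, on arbitrary graphs, and determine the exponent saved over $2^k$ up to an absolute constant factor, for all $r\geq2$ at once. The growth rate stays bounded away from $2$ exactly when $r=O(k)$. Without a limit on $r$, the saving is only $e^{-\Theta(\sqrt k)}$.

The closest earlier results are combinatorial. On line graphs the problem concerns the beta invariant of \cite{Cr67}, whose connection with network reliability is known \citep{Hu89}. \cite{FZ08} bound this invariant for planar maps, whereas we need its maximum over all graphs with a given number of edges. \cite{BC22} evaluate the Tutte polynomial $T(x,y)$ of $d$-regular graphs of large girth for $x\geq1$ and $0\leq y\leq1$. At $x=0$ their formula suggests the rate $d-1$ per vertex that our construction achieves for $d=5$, but their proof does not cover $x<1$. We use instead a process with random thresholds, of the kind studied by \cite{KKT03}.

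Large synergies lead to monotone formulas in conjunctive normal form. The correlation of such formulas with parity is bounded by results of \cite{Ha86} and \cite{IMP12}. We extend a bound of this type to connectivity in arbitrary graphs by the measure-and-conquer method \citep{FGK09}, which \cite{Ab22} apply to minimal connected dominating sets. As for lower bounds, the products of threshold functions in \citet[Example~6.7]{Ad14} would give $2^{k-O(\sqrt{k\log k})}$ in our setting. We obtain the right exponent from random formulas similar to those of \cite{Ta96}.

Section~\ref{sec:prelim} fixes the notation on games, indices and graphs. Section~\ref{sec:amp} defines the amplification factor and proves the general upper estimates. Section~\ref{sec:pair} treats pairwise synergies, and Section~\ref{sec:any} treats synergies of any size. Section~\ref{sec:concl} gives conclusions and the questions that remain open.

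\section{Preliminaries}
\label{sec:prelim}

We collect here the notions used later. Logarithms are natural unless a base is shown, and we write $y$ for the singleton $\{y\}$.

\subsection{Coalitional games}

A \emph{game} on a set $N$ of $n$ players is a map $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For non-empty $T\subseteq N$, the \emph{unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_T\Delta_v(T)u_T$, whose coefficients are its \emph{dividends}. The game is \emph{totally positive} if all dividends are non-negative, and \emph{$r$-additive} if $\Delta_v(T)=0$ whenever $|T|>r$. Put $\|v\|=\sum_T|\Delta_v(T)|$. A totally positive game is convex, hence superadditive, and has $\|v\|=v(N)$. The \emph{messages game} $\vm(X)=|X|(|X|-1)$ equals $2\sum_{|T|=2}u_T$, so it is totally positive and $2$-additive.

For any function $f:2^V\to\mathbb R$ and disjoint $S,Y\subseteq V$, let
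\[
\delta^f_S(Y)=\sum_{X\subseteq S}(-1)^{|S\setminus X|}f(X\cup Y),
\qquad D(f)=\delta^f_V(\emptyset).
\]
We call the elements of $V$ the variables of $f$. Fixing a variable $y$ gives two functions on the subsets of $V\setminus y$, namely $f^{y=0}(X)=f(X)$ and $f^{y=1}(X)=f(X\cup y)$. They satisfy
\begin{equation}\label{eq:split}
D(f)=D(f^{y=1})-D(f^{y=0}).
\end{equation}
In particular, $D(f)=0$ if $f$ does not depend on one of its variables. Also, $D$ is multiplicative on products of functions of disjoint sets of variables.

\subsection{Shapley and Myerson interaction indices}

The \emph{Shapley interaction index} of a coalition $S$ of size $k\geq1$ is \citep{GR99}
\begin{equation}\label{eq:SI}
SI^v(S)=\sum_{Y\subseteq N\setminus S}p(Y)\,\delta^v_S(Y)
=\sum_{T\supseteq S}\frac{\Delta_v(T)}{|T|-k+1},
\end{equation}
where $p(Y)=\int_0^1x^{|Y|}(1-x)^{n-k-|Y|}\,dx$. The last expression shows that $|SI^v(S)|\leq\|v\|$, and that removing a null player outside $S$ does not change $SI^v(S)$. The integral shows that
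\begin{equation}\label{eq:mass}
\sum_{Y\supseteq Z}p(Y)=\frac1{|Z|+1},\quad\forall\,Z\subseteq N\setminus S.
\end{equation}

Let $\G$ be a simple undirected graph on $N$, and let $\G_X$ be the subgraph induced by $X$. The \emph{restricted game} $v^\G$ assigns to $X$ the sum of the worths of the components of $\G_X$. Thus $u_T^\G(X)$ is $1$ if $T$ lies in one component of $\G_X$, and $0$ otherwise. Following \cite{GMT26}, the \emph{Myerson interaction index} and the \emph{network-induced interaction} are
\[
MI^{v,\G}(S)=SI^{v^\G}(S),\qquad NI^{v,\G}(S)=MI^{v,\G}(S)-SI^v(S).
\]
Both are linear in $v$.

\subsection{Graphs}

The \emph{line graph} of a loopless multigraph has the edges of the multigraph as nodes, two of them being adjacent if they share an end. One may view the vertices of the multigraph as groups and each edge as a player who belongs to two groups.

Let $H$ be a multigraph with edge set $F$, loops being allowed, and let $\rk(X)$ be the number of edges in a largest forest contained in $X\subseteq F$. The \emph{beta invariant} of $H$ is
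\[
\beta(H)=(-1)^{\rk(F)}\sum_{X\subseteq F}(-1)^{|X|}\rk(X).
\]
Isolated vertices do not affect it. We call $H$ \emph{non-separable} if it is connected and has neither loops nor cut vertices. We use the following results of \cite{Cr67}.
\begin{enumerate}[label=(B\arabic*)]
\item $\beta(H)$ is a non-negative integer. If $H$ has at least two edges and no isolated vertex, then $\beta(H)>0$ if and only if $H$ is non-separable.
\item If the edge $e$ is neither a loop nor a bridge, then $\beta(H)=\beta(H-e)+\beta(H/e)$, where $H-e$ and $H/e$ result from deleting and contracting $e$.
\end{enumerate}
The identity in (B2) also holds for a bridge whose two ends both meet other edges, because all three terms then vanish by (B1).

Suppose that $H$ has at least two edges and that the edge $e$ has distinct ends $o,o'$. For $X\subseteq F\setminus e$, let $f_{H,e}(X)$ be $1$ if $X$ contains a path from $o$ to $o'$, and $0$ otherwise. Since $\rk(X)-\rk(X\cup e)=f_{H,e}(X)-1$, we obtain the known identity
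\begin{equation}\label{eq:beta}
|D(f_{H,e})|=\beta(H).
\end{equation}

\section{Amplification of Interaction}
\label{sec:amp}

We measure network-induced interaction against the total worth available to the players.

\begin{definition}[Amplification factor]
Let $k\geq1$ and $2\leq r\leq\infty$. The \emph{amplification factor} $\Lambda(k,r)$ is the supremum of $|NI^{v,\G}(S)|$ over all finite player sets $N$, totally positive $r$-additive games with $v(N)=1$, graphs $\G$ on $N$, and coalitions of size $k$. We write $\Ll(k)$ for the same supremum when $r=2$ and $\G$ is a line graph.
\end{definition}

By linearity, it suffices to take the supremum over the games $u_T$ with $|T|\leq r$. Consequently, $\Lambda(k,r)$ is also the best constant in the inequality $|NI^{v,\G}(S)|\leq\Lambda(k,r)\|v\|$ for all $r$-additive games, whatever the signs of their dividends. Singletons $T$ may be ignored, since then $u_T^\G=u_T$.

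For $Y\subseteq N\setminus S$, define $f_Y(X)=u_T^\G(X\cup Y)$ on the subsets of $S$. This function is zero unless $Y\supseteq T\setminus S$. Hence \eqref{eq:SI} and \eqref{eq:mass} give
\begin{equation}\label{eq:upper}
|NI^{u_T,\G}(S)|\leq1+\frac{\max_Y|D(f_Y)|}{|T\setminus S|+1}.
\end{equation}
If $T\cap S=\emptyset$ and the restricted game has the form $u_T^\G(X)=u_T(X)f(X\cap S)$, the same formulas give
\begin{equation}\label{eq:exact}
NI^{u_T,\G}(S)=MI^{u_T,\G}(S)=\frac{D(f)}{|T|+1}.
\end{equation}

\begin{example}\label{ex:basic}
Let $T=\{a,b\}$ and let $S$ consist of all other players.
\begin{itemize}
\item If $\G$ is a path from $a$ to $b$, then $NI^{u_T,\G}(S)=1/3$ for every $k$.
\item If $\G$ is a four-cycle with $a$ opposite to $b$, then $NI^{u_T,\G}(S)=-1/3$. Multiplied by the dividend $90$, this is the value $-30$ found for the two intermediaries in the horse market of \cite{GMT26}.
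\item Delete an edge from the complete graph $K_8$, attach pendant edges $a$ and $b$ at its two ends, and take the line graph. Since $\beta(K_8)=6!$, formulas \eqref{eq:beta} and \eqref{eq:exact} give $|NI^{u_T,\G}(S)|=240$ for the $27$ intermediaries, although the whole game is worth $1$.
\end{itemize}
\end{example}

\subsection{Upper estimates}

To bound $D(f_Y)$ by induction, we use a class of functions that is closed under fixing variables.

\begin{definition}[Reachability function]
A \emph{system} on $V$ consists of a graph $G$ on $V$, a \emph{source} $A\subseteq V$ and \emph{targets} $Q_1,\dots,Q_m\subseteq V$, with $m\geq0$. Its \emph{reachability function} equals $1$ at $X\subseteq V$ if, for every $j$, the graph $G_X$ contains a path from $A$ to $Q_j$, and equals $0$ otherwise. A path may consist of a single node.
\end{definition}

\begin{lemma}\label{lem:fix}
Let $f$ be the reachability function of a system, and let $y\in V$ have set of neighbours $Z$. Then $f^{y=0}$ is the reachability function of the system obtained by removing $y$ from $G$, $A$ and all targets. A system for $f^{y=1}$ is obtained by the following steps:
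\begin{enumerate}[label=(\roman*)]
\item if $y\in A$, discard the targets that contain $y$;
\item add $Z$ to the source if it contains $y$, and to each remaining target that contains $y$;
\item join all pairs of nodes in $Z$, and remove $y$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is immediate. For the second, the one-node path $y$ reaches every discarded target. A path in $G_{X\cup y}$ from $A$ to any other target has a node different from $y$. Omitting $y$ turns it into a path within $X$ from the new source to the new target. Conversely, take such a path in the new system. Route each new edge through $y$, and add $y$ at an end if that end entered the source or the target in step (ii). The result is a walk in $G_{X\cup y}$ from $A$ to the original target.
\end{proof}

The game $u_T^\G$ is a reachability function: take one member of $T$ as the source and each member of $T$ as a target. When $|T|=2$, one target suffices. By Lemma~\ref{lem:fix}, every $f_Y$ is therefore a reachability function on $S$ with at most $|T|$ targets, and with at most one if $|T|=2$.

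A \emph{covering function} with \emph{clauses} $Q_1,\dots,Q_m\subseteq V$ equals $1$ on the sets that meet every clause, and $0$ elsewhere. Empty and repeated clauses are allowed. The next estimate is an explicit form, for monotone formulas, of the known correlation bounds mentioned in the introduction.

\begin{lemma}\label{lem:cover}
Let $w\geq1$ be an integer, $\eta=4w/(2w+1)$ and $\gamma=1+\eta^{-w}$. Every covering function $\varphi$ with $k$ variables and $m$ clauses satisfies $|D(\varphi)|\leq\eta^k\gamma^m$.
\end{lemma}

\begin{proof}
The argument is given in Appendix~\ref{app}.
\end{proof}

Written as a covering function, even a reachability function with one target may need exponentially many clauses, one for each minimal separator. The following result shows that only the number of targets matters.

\begin{proposition}\label{prop:reach}
Let $f$ be a reachability function with $k\geq1$ variables and at most $m$ targets.
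\begin{enumerate}[label=(\roman*)]
\item With $c_1=1/4800$, we have $|D(f)|\leq2^k\exp\bigl(-c_1k/\log(2+m/k)\bigr)$.
\item If $m=1$, then $|D(f)|\leq1.84^k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $w,\eta,\gamma$ as in Lemma~\ref{lem:cover}. Let $\theta=\log_2(1+\frac1{2w})\in[\frac1{2w},1]$, so that $\eta=2(1/2)^\theta$, and set
\[
\sigma=2(7/8)^\theta,\qquad\alpha=2(39/40)^\theta.
\]
Then $1\leq\eta\leq\sigma\leq\alpha$, and
\begin{equation}\label{eq:weights}
\frac{1+(\sigma/\alpha)^4}{\sigma}\leq1,\qquad
\sum_{i=1}^d\alpha^{-i}+\alpha^{-d}\,\frac\eta\sigma\leq1\quad(d=1,2,3).
\end{equation}
Indeed, the four left-hand sides are positive combinations of exponentials in $\theta$, hence convex. They equal $1$ at $\theta=0$, and at $\theta=1$ they are below $0.95$, $0.81$, $0.93$ and $0.99$, respectively.

Call a node of the source \emph{inner} if all its neighbours lie in the source, and a \emph{boundary} node otherwise. Give weight $\eta$ to inner nodes, $\sigma$ to boundary nodes and $\alpha$ to nodes outside the source. Let $W$ be the product of all weights.

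Fixing a variable $y$ as in Lemma~\ref{lem:fix} never increases the weight of another node. To see this, note that no other node leaves the source. Moreover, an inner node gains neighbours only if it is adjacent to $y$ and $y$ is fixed to $1$. In that case $y\in A$, so the new neighbours join the source.

We prove $|D(f)|\leq\gamma^mW$ by induction on $|V|$.

\smallskip\noindent\textbf{Case 1.} There is no boundary node, as happens when $V=\emptyset$. No edge leaves $A$, so $f$ is the covering function with clauses $A\cap Q_j$. Lemma~\ref{lem:cover} gives $|D(f)|\leq\gamma^m\eta^{|V|}\leq\gamma^mW$.

In the other cases, choose a boundary node $x$ and let $y_1,\dots,y_d$ be its neighbours outside $A$.

\smallskip\noindent\textbf{Case 2.} $d\geq4$. The system of $f^{x=0}$ has weight at most $W/\sigma$. In the system of $f^{x=1}$ all the $y_i$ belong to the source, so its weight is at most $(W/\sigma)(\sigma/\alpha)^4$. The claim follows from \eqref{eq:split} and the first inequality in \eqref{eq:weights}.

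\smallskip\noindent\textbf{Case 3.} $d\leq3$. Repeated use of \eqref{eq:split} gives
\begin{equation}\label{eq:branch}
|D(f)|\leq\sum_{i=1}^d\bigl|D(f^{y_1=\dots=y_{i-1}=0,\;y_i=1})\bigr|+\bigl|D(f^{y_1=\dots=y_d=0})\bigr|.
\end{equation}
The system in the $i$-th summand has weight at most $W\alpha^{-i}$. In the last system $x$ is inner, so the weight is at most $W\alpha^{-d}\eta/\sigma$. The second inequality in \eqref{eq:weights} completes the induction.

\smallskip
Now $W\leq\alpha^k$, $\alpha\leq2e^{-1/(80w)}$ and $\eta^{-w}\leq2\cdot2^{-w}$. Therefore
\[
|D(f)|\leq2^k\exp\Bigl(-\frac k{80w}+\frac{2m}{2^w}\Bigr).
\]
Put $\ell=\log(2+m/k)\geq\log2$ and choose $w=\lceil2\log_2(320e^\ell)\rceil$, so that $4\leq w\leq30\ell$. Then $2^w/w\geq2^{w/2}\geq320m/k$, and the exponent is at most $-k/(160w)\leq-c_1k/\ell$.

(ii) Take now $\sigma=1.5$ and $\alpha=1.84$. These satisfy the first inequality in \eqref{eq:weights}, and also $\alpha^{-1}+\alpha^{-2}+\alpha^{-3}\leq1$. We prove $|D(f)|\leq W=\sigma^{|A|}\alpha^{|V\setminus A|}$ by induction on $|V|$.

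If $|V|\leq1$ or $f$ is constant, then $|D(f)|\leq1\leq W$. Otherwise there is exactly one target $Q$, and we can choose $x\in A$. If $x\in Q$, then $f^{x=1}$ is constant, so $|D(f)|=|D(f^{x=0})|\leq W$. Suppose that $x\notin Q$ and that $x$ has $d$ neighbours outside $A$. For $d\geq4$, argue as in Case~2. For $0\leq d\leq3$, use \eqref{eq:branch}. In its last system, any path to the target through $x$ continues to another node of the source, and may be started there. The last function thus does not depend on $x$ and contributes zero. The other terms add up to at most $W\sum_{i=1}^d\alpha^{-i}\leq W$.
\end{proof}

\section{Games with Pairwise Synergies}
\label{sec:pair}

In view of \eqref{eq:beta}, large interactions on line graphs come from multigraphs with few edges and a large beta invariant. We first solve this extremal problem up to a subexponential factor.

\begin{proposition}\label{prop:beta}
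Let $B_k$ be the largest beta invariant of a multigraph with $k+1\geq2$ edges. Then
\[
4^{2k/5-o(k)}\leq B_k\leq4^{2k/5}.
\]
\end{proposition}

\begin{proof}
For the \textbf{upper bound}, we claim that a connected multigraph $H$ with at least two edges satisfies, for each vertex $o$,
\begin{equation}\label{eq:degree}
\beta(H)\leq\prod_{x\neq o}(\deg x-1).
\end{equation}
We use induction on the number of edges. By (B1) we may assume that $H$ is non-separable. If it has two vertices, then $\beta(H)=1$ and the claim holds. Otherwise take an edge $e$ from $o$ to some vertex $x$, and let $\Pi$ be the product of $\deg y-1$ over $y\neq o,x$. Both $H-e$ and $H/e$ are connected and have at least two edges. Using the merged vertex as $o$ in $H/e$, we obtain from (B2) that $\beta(H)\leq(\deg x-2)\Pi+\Pi$. This proves \eqref{eq:degree}.

Every positive integer $d$ satisfies $d-1\leq4^{d/5}$. This is checked directly for $d\leq5$, and follows for larger $d$ from $5/4<4^{1/5}$. In a non-separable multigraph with $k+1$ edges, the degrees of the vertices other than $o$ add up to at most $2k$. Hence $B_k\leq4^{2k/5}$.

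For the \textbf{lower bound}, fix $0<\varepsilon<1/10$ and an integer $h$ with $(1-\varepsilon)^h\leq\varepsilon$. There is a $5$-regular simple graph with no cycle of length at most $2h+1$ \citep{ES63}. Let $G$ be a disjoint union of copies of one such graph, with vertex set $V$ of size $\nu$. Put $\rho=\lceil4\varepsilon\nu\rceil$, and take enough copies that $\rho\geq3$.

Given $R\subseteq V$ and a vector of thresholds $\tau\in\{1,2,3,4\}^V$, define $R_0=R$ and
\[
R_{j+1}=R_j\cup\{x\in V:\ x\text{ has at least }\tau_x\text{ neighbours in }R_j\}.
\]
Say that $\tau$ is \emph{good} for $R$ if $R_h=V$. This property depends only on the thresholds outside $R$, and it is preserved when $R$ grows.

\smallskip\noindent\textbf{Step 1.} \emph{Some set of size $\rho$ has many good vectors.}
Choose $\tau$ uniformly at random. Independently, form a set $\Sigma$ by including each vertex with probability $\varepsilon$, all choices being independent, and run the process from $\Sigma$. By the condition on cycles, each vertex $x$ is the root of a subtree of $G$ in which every internal vertex has four children and all leaves are at depth $h$. Mark a leaf if it lies in $\Sigma$. Mark an internal vertex $y$ if it lies in $\Sigma$ or has at least $\tau_y$ marked children. A marked vertex at height $j$ belongs to $\Sigma_j$.

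Let $a_j$ be the probability that a vertex at height $j$ is marked. A vertex outside $\Sigma$ with $i$ marked children is marked with probability $i/4$. Hence
\[
a_0=\varepsilon,\qquad a_{j+1}=\varepsilon+(1-\varepsilon)a_j,
\]
and $\Pr(x\notin\Sigma_h)\leq1-a_h=(1-\varepsilon)^{h+1}\leq\varepsilon$.

The vector $\tau$ is always good for $\Sigma\cup(V\setminus\Sigma_h)$, a set of expected size at most $2\varepsilon\nu$. By Markov's inequality, at least half of the $4^\nu$ vectors are good for some set of size $\rho$. So there is one set $R$ of size $\rho$ for which the good vectors have at least
\begin{equation}\label{eq:count}
\frac{4^{\nu-\rho}}{2\binom\nu\rho}
\end{equation}
distinct restrictions to $V\setminus R$.

\smallskip\noindent\textbf{Step 2.} \emph{Each restriction contributes to the beta invariant.}
Let $C$ be any loopless multigraph on $R$ containing a cycle through all of $R$. Form $H$ by adding the edges of $C$ to $G$ as new edges. We claim that $\beta(H)$ is at least \eqref{eq:count}.

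For a good vector $\tau$, reduce $H$ as follows. Call a vertex \emph{absorbed} if it belongs to $R$ or has been merged into a vertex of $R$. In round $j=1,\dots,h$, go in a fixed order through the edges of $G$ from $R_{j-1}\setminus R_{j-2}$ to $V\setminus R_{j-1}$, where $R_{-1}=\emptyset$. Let $x$ be the end of the current edge outside $R_{j-1}$. If $x$ is already absorbed, skip the edge. Otherwise \emph{examine} it: contract it if it is the $\tau_x$-th edge examined at $x$, and delete it if not.

By induction, the absorbed vertices after round $j$ are those of $R_j$. Thus the next edge to be examined is determined by the earlier decisions to delete or contract, and the examinations end exactly when all vertices are absorbed. The runs of the good vectors therefore form a decision tree. A run determines $\tau_x$ for each $x\notin R$, as the number of edges examined at $x$. So the number of leaves is at least \eqref{eq:count}.

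An examined edge is not a loop. Its absorbed end meets edges of $C$, and its other end has lost at most three of its five edges. Hence the identity in (B2) applies at every node of the tree. Since $\beta\geq0$, it follows that $\beta(H)$ is at least the sum of the beta invariants at the leaves.

The multigraph at a leaf has vertex set $R$ and contains $C$. The contracted edges form trees of depth at most $h$, one rooted at each vertex of $R$. A loop would give a cycle of length at most $2h+1$ in $G$, so there is none. Each leaf is thus non-separable and has beta invariant at least $1$. This proves the claim.

\smallskip\noindent\textbf{Step 3.} \emph{Counting edges.}
For large $k$, take the largest admissible $\nu$ with $5\nu/2+\rho\leq k+1$, and choose $C$ so that $H$ has exactly $k+1$ edges. Then $\nu/k\to1/(5/2+4\varepsilon)$, and \eqref{eq:count} gives
\[
\liminf_{k\to\infty}\frac{\log B_k}k\geq\frac{(1-4\varepsilon)\log4-\mathsf H(4\varepsilon)}{5/2+4\varepsilon},
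\]
where $\mathsf H(x)=-x\log x-(1-x)\log(1-x)$. The right-hand side tends to $\frac25\log4$ as $\varepsilon\to0$.
\end{proof}

\begin{theorem}\label{th:pair}
For games with pairwise synergies, the following hold.
\begin{enumerate}[label=(\roman*)]
\item On line graphs, $4^{2k/5-o(k)}\leq\Ll(k)\leq4^{2k/5}+1$.
\item On arbitrary graphs, $4^{2k/5-o(k)}\leq\Lambda(k,2)\leq1.84^k+1$.
\item In the messages game with $n$ players, the maximum of $|NI^{\vm,\G}(S)|$ over line graphs $\G$ and non-empty coalitions $S$ is $4^{2n/5+o(n)}$. This rate is attained with $|S|=n-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\G$ be the line graph of a multigraph $J$, let $T=\{a,b\}$, and let $T\setminus S\subseteq Y\subseteq N\setminus S$. The function $f_Y$ vanishes on the sets that do not contain $S\cap T$. Hence $D(f_Y)=D(f)$, where $f(X)=u_T^\G(X\cup Y\cup T)$ for $X\subseteq S\setminus T$.

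In $J$, delete the edges outside $S\cup Y$ and contract those of $Y\cup T$. Let $o$ and $o'$ be the vertices to which $a$ and $b$ are contracted. Then $f(X)=1$ exactly when $X$ connects $o$ with $o'$. If $o=o'$ or $S\subseteq T$, then $f$ is constant and $|D(f)|\leq1$. Otherwise add an edge between $o$ and $o'$. Formula \eqref{eq:beta} and Proposition~\ref{prop:beta} give $|D(f)|\leq4^{2k/5}$, and the upper bound follows from \eqref{eq:upper}.

For the lower bound, take a non-separable $H$ with $k+1$ edges and $\beta(H)=B_k$. Delete an edge $e$ with ends $o,o'$, and let $S$ be the set of remaining edges. Attach $L$ pendant edges at $o$ and $L$ at $o'$, and let $\G_L$ be the line graph of the result. If $T$ consists of one pendant edge at each of $o$ and $o'$, then $u_T^{\G_L}(X)=u_T(X)f_{H,e}(X\cap S)$. By \eqref{eq:beta} and \eqref{eq:exact},
\begin{equation}\label{eq:third}
NI^{u_T,\G_L}(S)=\tfrac13D(f_{H,e})=\pm\tfrac13B_k.
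\end{equation}
Proposition~\ref{prop:beta} now gives the lower bound.

(ii) The lower bound follows from (i). The upper bound follows from \eqref{eq:upper} and Proposition~\ref{prop:reach}(ii).

(iii) Part (i) gives the upper bound $n(n-1)(4^{2n/5}+1)$. For the lower bound, take $k=n-4\geq3$, and let $g(L)$ be the network-induced interaction of $S$ in the messages game on $\G_L$. We must show that the contributions of the different pairs $T$ do not cancel.

The neighbours in $\G_L$ of a pendant edge are pairwise adjacent. So a pendant edge outside $T$ is a null player of $u_T^{\G_L}$ and can be removed. It follows that the pairs inside $S$ contribute a constant to $g(L)$, and the pairs with one pendant edge contribute a constant multiple of $L$. Two pendant edges at the same vertex contribute zero. The remaining $L^2$ pairs are covered by \eqref{eq:third}, and each has dividend $2$. Therefore
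\[
|g(0)-2g(1)+g(2)|=\tfrac43B_k,
\]
and $|g(L)|\geq B_k/3$ for some $L\in\{0,1,2\}$. This graph has $k+2L\leq n$ players. Adding isolated players keeps it a line graph and does not change the interaction of $S$.
\end{proof}

Theorem~1 of \cite{GMT26} states that $MI$ is the only graph interaction index satisfying their axioms of component efficiency, fairness, graph null player, linearity and strong reduced veto partnership consistency. Since $MI=NI$ for coalitions of at least three players in the messages game, part (iii) limits what can be added to that list.

\begin{corollary}\label{cor:axioms}
Let $K>0$ and $0<B<4^{2/5}$. No graph interaction index $GI$ that satisfies these five axioms also satisfies $|GI^{\vm,\G}(S)|\leq KB^{|S|}\vm(N)$ for all player sets $N$, line graphs $\G$ and non-empty coalitions $S$.
\end{corollary}

\section{Games with Synergies of Any Size}
\label{sec:any}

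When many players are needed to create a dividend, every covering function can be realised by a network. Let $\varphi$ have clauses $Q_1,\dots,Q_m\subseteq S$, with $m\geq2$. Make $S$ a clique of intermediaries, add a set $T$ of $m$ clients, and link the $j$-th client exactly to the members of $Q_j$. The clients are connected if and only if each of them has an intermediary present. Thus $u_T^\G(X)=u_T(X)\varphi(X\cap S)$, and \eqref{eq:exact} gives
\begin{equation}\label{eq:clients}
NI^{u_T,\G}(S)=\frac{D(\varphi)}{m+1}.
\end{equation}
More clients allow a larger numerator but also increase the denominator. We balance the two effects with random links.

\begin{proposition}\label{prop:random}
There is a constant $c_2>0$ such that, for every integer $b\geq1$, some covering function $\varphi$ with $b$ variables and some number $m\geq2$ of clauses satisfies
\[
\frac{|D(\varphi)|}{m+1}\geq c_2\,b^{-5/4}\,2^b\,e^{-\pi\sqrt b}.
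\]
\end{proposition}

\begin{proof}
Put $y=\sqrt b$, $q=e^{-\pi/y}$ and $z=1+\mathrm iy$, so that $q^z=-q$. Choose $m$ clauses at random, leaving each variable out of each clause independently with probability $q$. The expected value of $D(\varphi)$ is
\[
E_m=\sum_{j=0}^b(-1)^{b-j}\binom bj(1-q^j)^m.
\]
Note that $E_0=0$ and $|E_m|\leq2^b$. For $0<x\leq1$, the binomial series gives $x^z=\sum_{m\geq0}(-1)^m\binom zm(1-x)^m$. Applying it at $x=q^j$ yields $\sum_{m\geq1}(-1)^m\binom zmE_m=(q^z-1)^b$. Hence
\begin{equation}\label{eq:series}
\sum_{m\geq1}\Bigl|\binom zm\Bigr|\,|E_m|\geq(1+q)^b\geq2^bq^{b/2}=2^be^{-\pi y/2}.
\end{equation}

Let $K=y^{3/2}e^{\pi y/2}$. Then $|\binom z1|\leq K$. For $m\geq2$, Euler's product $\prod_{j\geq1}(1+y^2/j^2)=\sinh(\pi y)/(\pi y)$ and the inequality $y\geq1$ give
\[
\Bigl|\binom zm\Bigr|=\frac{y\sqrt{1+y^2}}{m(m-1)}\prod_{j=1}^{m-2}\Bigl(1+\frac{y^2}{j^2}\Bigr)^{1/2}\leq\frac K{m(m-1)}.
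\]
Set $M=\lceil2Ke^{\pi y/2}\rceil$. The terms of \eqref{eq:series} with $m>M$ add up to at most $2^bK/M\leq2^{b-1}e^{-\pi y/2}$. For the other terms we have $\sum_{m=1}^M(m+1)|\binom zm|\leq K(2+3\log M)$. Thus some $m\in\{1,\dots,M\}$ satisfies
\[
\frac{|E_m|}{m+1}\geq\frac{2^{b-1}e^{-\pi y/2}}{K(2+3\log M)}.
\]
Some choice of clauses has $|D(\varphi)|\geq|E_m|$. If $m=1$, list the clause twice, which multiplies the ratio by $2/3$. Since $\log M=O(y)$, the result follows.
\end{proof}

\begin{theorem}\label{th:any}
For $k\geq1$ and $2\leq r\leq\infty$, let
\[
\lambda=\sqrt k+\frac k{\log(2+r/k)},
\]
where the second term is zero if $r=\infty$. There are constants $c,C>0$, independent of $k$ and $r$, such that
\[
2^ke^{-C\lambda}\leq\Lambda(k,r)\leq4\cdot2^ke^{-c\lambda}.
\]
In particular, $\Lambda(k,\infty)=2^{k-\Theta(\sqrt k)}$ as $k\to\infty$.
\end{theorem}

\begin{proof}
For the \textbf{upper bound}, consider $u_T$ with $t=|T|\leq r$, and put $\ell=\log(2+t/k)$. We have $|T\setminus S|+1\geq\max\{1,t/k\}\geq e^\ell/3$. So \eqref{eq:upper} and Proposition~\ref{prop:reach}(i) give
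\[
|NI^{u_T,\G}(S)|\leq1+3\cdot2^k\exp(-\ell-c_1k/\ell).
\]
The quantity $\ell+c_1k/\ell$ is at least $2\sqrt{c_1k}$, and also at least $c_1k/\log(2+r/k)$. It is therefore at least $c\lambda$, with $c=c_1/2$. Since $\lambda\leq3k$, we also have $1\leq2^ke^{-c\lambda}$, and the bound follows.

For the \textbf{lower bound}, Proposition~\ref{prop:random} provides a constant $C_0\geq1$ and, for each $b\geq1$, a covering function $\varphi_b$ with $b$ variables and $m_b\geq2$ clauses such that
\[
\frac{|D(\varphi_b)|}{m_b+1}\geq2^be^{-C_0\sqrt b}.
\]
As $|D(\varphi_b)|\leq2^b$, this forces $m_b\leq e^{C_0\sqrt b}$. Let $L=\log(r/k)$.

\smallskip\noindent\textbf{Case 1.} $L<C_0$. Then $\lambda\geq k/\log(2+e^{C_0})$. The path in Example~\ref{ex:basic} gives $\Lambda(k,r)\geq1/3\geq2^k6^{-k}$, which suffices for large enough $C$.

\smallskip\noindent\textbf{Case 2.} $C_0\leq L\leq\infty$. Let $b=\min\{k,\lfloor(L/C_0)^2\rfloor\}\geq1$. Divide a set $S$ of size $k$ into $g=\lceil k/b\rceil$ non-empty blocks of sizes $b_1,\dots,b_g\leq b$. Note that $g\leq k$ and $g\leq2k/b$. Place $\varphi_{b_i}$ on the $i$-th block and let $\varphi$ be the product of these functions. Its number of clauses $m=\sum_im_{b_i}$ satisfies
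\[
2\leq m\leq ke^{C_0\sqrt b}\leq r,\qquad m+1\leq\prod_i(m_{b_i}+1).
\]
By \eqref{eq:clients} and the multiplicativity of $D$,
\[
\Lambda(k,r)\geq2^k\exp(-C_0g\sqrt b)\geq2^k\exp(-2C_0k/\sqrt b).
\]
Finally, $k/\sqrt b\leq\sqrt k+\sqrt2\,C_0k/L$, and $\log(2+r/k)\leq3L$ because $L\geq1$. Hence $k/\sqrt b\leq3\sqrt2\,C_0\lambda$, as required.
\end{proof}

\cite{GMT26} also consider the Banzhaf graph interaction index $BI^{v,\G}$, obtained by replacing the weights $p(Y)$ with $2^{-(n-k)}$. It too can be exponentially large, but its growth rate stays below $2$ even for synergies of unlimited size.

\begin{corollary}
There is a constant $B<2$ such that $|BI^{v,\G}(S)|\leq B^{|S|}\|v\|$ for all games, graphs and non-empty coalitions. There are unanimity games of pairs, line graphs and coalitions of size $k$ with $|BI^{v,\G}(S)|\geq4^{2k/5-o(k)}$.
\end{corollary}

\begin{proof}
With Banzhaf weights, the right-hand side of \eqref{eq:mass} becomes $2^{-|Z|}$. Thus $|BI^{u_T,\G}(S)|\leq2^{-|T\setminus S|}\max_Y|D(f_Y)|$. If $|T|>2k$, this is at most $1$. Otherwise Proposition~\ref{prop:reach}(i) bounds it by $B^k$, with $B=2e^{-c_1/\log4}>1$. Linearity gives the first assertion. For the second, the graph in \eqref{eq:third} gives $|BI^{u_T,\G_1}(S)|=B_k/4$.
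\end{proof}

\section{Conclusions}
\label{sec:concl}

The Shapley interactions of a totally positive game share one scale, the worth of the grand coalition. Its Myerson interactions do not. A network can make the interaction of $k$ players $2^{k-\Theta(\sqrt k)}$ times as large as that worth, even when all $k$ are null players of the original game. With pairwise synergies the growth is still exponential, with exact rate $4^{2/5}$ on line graphs. By Corollary~\ref{cor:axioms}, this growth is a consequence of the five axioms of the index.

These results bear on applications. Myerson interactions of different orders should not be compared without regard to their scales. Moreover, if an $r$-additive game is estimated by another one with total dividend error $\varepsilon$, then the worst-case error in a network-induced interaction of order $k$ is $\Lambda(k,r)\,\varepsilon$.

Two constants remain undetermined. For pairwise synergies on arbitrary graphs we have only placed the growth rate between $4^{2/5}$ and $1.84$, and we do not know whether line graphs are extremal. For unlimited synergies, Proposition~\ref{prop:random} gives $\Lambda(k,\infty)\geq2^ke^{-(\pi+o(1))\sqrt k}$, and we do not know whether $\pi$ is the best constant.

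\appendix

\section{The estimate for covering functions}
\label{app}

We prove Lemma~\ref{lem:cover}. Let $V$ be the set of the $k$ variables.

\medskip\noindent\textbf{Clauses of size at most $w$.} Suppose first that no clause has more than $w$ elements. For $0\leq j\leq k$, put
\[
P_j=\max_{Y\subseteq V}\ \sum_{F\subseteq V\setminus Y,\ |F|=j}|\delta^\varphi_F(Y)|.
\]
Clearly $P_0\leq1$. Let $j\geq1$ and fix $Y$. If $Y$ meets every clause, then $\varphi=1$ on all its supersets and every term vanishes. Otherwise choose a clause $Q$ that $Y$ misses. The terms with $F\cap Q=\emptyset$ vanish, and for $x\in F\cap Q$ we have
\[
\delta^\varphi_F(Y)=\delta^\varphi_{F\setminus x}(Y\cup x)-\delta^\varphi_{F\setminus x}(Y).
\]
Summing over $x\in Q$ and over the sets $F$ containing $x$ gives $P_j\leq2wP_{j-1}$. Hence $P_j\leq(2w)^j$.

For every $F\subseteq V$, the number $D(\varphi)$ is a signed sum of the $\delta^\varphi_F(Y)$ over $Y\subseteq V\setminus F$. Summing over the sets $F$ of size $j$ gives $\binom kj|D(\varphi)|\leq2^k(2w)^j$. Dividing by $(2w)^j$ and summing over $j$, we obtain
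\[
|D(\varphi)|\leq(k+1)\,2^k\Bigl(1+\frac1{2w}\Bigr)^{-k}=(k+1)\eta^k.
\]
Applied to the product of $a$ disjoint copies of $\varphi$, this gives $|D(\varphi)|^a\leq(ak+1)\eta^{ak}$. Taking $a$-th roots and letting $a\to\infty$ yields $|D(\varphi)|\leq\eta^k$.

\medskip\noindent\textbf{Larger clauses.} We prove $|D(\varphi)|\leq\eta^k\gamma^{m'}$ by induction on the number $m'$ of clauses with more than $w$ elements. The case $m'=0$ has just been settled. Otherwise let $Q$ be such a clause, and let $\psi$ be the covering function defined by the other clauses. Then $\psi-\varphi$ equals $\psi$ on the sets that miss $Q$, and is zero elsewhere. So $D(\varphi)=D(\psi)\pm D(\psi')$, where $\psi'$ is obtained from $\psi$ by fixing all variables of $Q$ to $0$. Both $\psi$ and $\psi'$ are covering functions with at most $m'-1$ large clauses, and $\psi'$ has at most $k-w$ variables. Since $\eta\geq1$,
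\[
|D(\varphi)|\leq(\eta^k+\eta^{k-w})\gamma^{m'-1}=\eta^k\gamma^{m'}.
\]
As $m'\leq m$, the lemma follows. \qed

\end{document}
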